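\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\osc}{osc}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Limsup}{\overline{\mathrm{Lim}}\,}
\newcommand{\Liminf}{\underline{\mathrm{Lim}}\,}

\title{\Large\bfseries From Drift to Exploration: Optimality and Exact Power Laws for Greedy Average-Reward Q-Learning with Adaptive Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
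We study undiscounted $Q$-learning with the visit-count stepsizes $\alpha/(N_k(s,a)+h)$ when the agent always acts greedily. There is no random exploration, bonus, optimistic initialization, or estimate of the reward rate. We prove that in every communicating Markov decision process whose optimal average reward $r^*$ is negative, which a shift of the rewards ensures, this agent earns $r^*$ almost surely once $\alpha$ exceeds a problem-dependent threshold. We also determine how much it explores. Every visit count obeys the power law $N_k(s,a)\sim \Xi(s,a)\,k^{|r^*|/(|r^*|+\Delta(s,a))}$ with a positive random constant $\Xi(s,a)$. The gaps $\Delta(s,a)$ come from a unique balanced potential, which need not solve the Bellman equation and to which the iterates converge in the span seminorm. Multiplying the stepsize by $\log(N_k(s,a)+h)$ removes the threshold and replaces each exponent by its square root. The main difficulty is that different pairs are visited on different polynomial scales, so the usual limiting differential equation does not apply. We use a layered fluid limit instead, and show with a logarithmic barrier that each layer is in equilibrium.
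\end{abstract}

\section{Introduction}
An agent in reinforcement learning (RL) must try actions that look inferior in order to find out whether they are. The theory of $Q$-learning \cite{WD} leaves this task to a separate mechanism. Convergence theorems assume a behavior policy that keeps visiting every state-action pair, and regret bounds add exploration bonuses to the update. Purely greedy action selection is normally avoided, because a few unlucky samples can hide the best action forever.

For the average-reward criterion, Chen and Nanda \cite{CN} analyzed the simplest form of the algorithm, with discount factor one and stepsize inversely proportional to the visit count. Assuming a fixed ergodic behavior policy and a span-contractive Bellman operator, they proved convergence to the optimal $Q$-function in the span seminorm, and showed that the count-based clock is essential. They also observed that the table drifts logarithmically along the all-ones vector, and added a centering step to remove this drift.

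Our starting point is that each entry drifts according to its own clock. When $r^*<0$, the entry of a pair visited $N$ times has fallen by about $\alpha|r^*|\log N$, so rarely visited pairs become attractive. This suggests that the algorithm of \cite{CN} may need no behavior policy at all. We prove that this is so.

\subsection{Main Contributions}
\paragraph{Optimality under Greedy Actions.} In every communicating Markov decision process (MDP) with $r^*<0$, and from every initial table, the greedy algorithm earns the optimal average reward almost surely (a.s.). This holds for the stepsizes of \cite{CN} with $\alpha$ large enough (Theorem~\ref{thm:1} and Corollary~\ref{cor:1}). It also holds for a logarithmic modification that needs no tuning (Theorem~\ref{thm:2}). No contraction, aperiodicity, unichain, or uniqueness assumption is made.

\paragraph{Exact Power Laws.} We find the growth exponent of every visit count, and hence of the pseudo-regret, and we identify the limit of the iterates. Both are determined by the \emph{balanced potential} of the MDP. In the limit all actions at a state have the same value. The learned policy is stored in the visit counts.

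\paragraph{Technical Contributions.} We first show that the iterates are asymptotically monotone. We then sort the pairs into layers of comparable counts. Each layer satisfies a flow conservation law on the quotient of the state space by the heavier layers. A rigidity lemma for the resulting dynamics yields the exponents by induction, and a drift inequality that is uniform in the counts sharpens them to power laws.

\subsection{Related Literature}
\paragraph{Average-Reward Q-Learning.} The asymptotic theory of relative value iteration (RVI) $Q$-learning and differential $Q$-learning \cite{ABB,WNS,YWS} assumes that every pair is updated a positive fraction of the time. Beyond \cite{CN}, last-iterate rates are known under a reachability condition with a fixed behavior policy \cite{CCSW}, and for weakly communicating MDPs with synchronous updates \cite{KCSB}. Sample complexity bounds for a single trajectory in weakly communicating MDPs appear in \cite{LRA}. These results concern the output of the algorithm rather than the reward collected during learning. Regret bounds use confidence sets or bonuses \cite{JOA,Wei,ZX}. They hold in finite time and in the worst case, and are not comparable with our almost-sure asymptotics.

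\paragraph{Greedy Learning.} It is well known that charging for every action drives greedy real-time search and $Q$-learning toward a goal state \cite{Korf,BBS,KS}. Negative reward shifts are also used to encourage exploration in deep RL \cite{Sun}. In discounted MDPs, greedy $Q$-learning with very large initial values becomes near-optimal with high probability \cite{EM}, where the initial values depend on the desired accuracy and confidence. Here the initial table is arbitrary, and optimality is exact and holds with probability one.

\paragraph{Balancing and Barriers.} For deterministic MDPs, the balanced potential is the max-balancing of a weighted graph \cite{SS,YTO}. Its definition parallels Kohlberg's criterion for the nucleolus \cite{Koh}, and we construct it as a limit of exponential penalties, as in \cite{CSM}. Layering weights by magnitude is familiar from interior-point methods \cite{VY}. The inequality that makes our barrier monotone is the one behind the Donsker--Varadhan functional \cite{DV}.

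\section{From Average-Reward RL to the Balanced Potential}
\subsection{Background on Average-Reward RL}
Consider an MDP with finite state space $\cS$, finite action space $\mathcal A$, and transition probabilities $p(s'|s,a)$. The reward $R_k$ at iteration $k$ is bounded by a constant and has conditional mean $\mathcal R(S_k,A_k)$. We denote state-action pairs by $i=(s_i,a_i)\in\cI=\cS\times\mathcal A$, put $d=|\cI|$, and let $p_{\min}$ be the smallest positive transition probability. The span seminorm is $\spn(f)=(\max f-\min f)/2$. The letter $C$ denotes positive constants that depend only on the MDP and the reward bound.

\begin{assumption}\label{as:1}
The MDP is communicating: every state can be reached from every other state under some policy.
\end{assumption}

For $f\in\mathbb R^{\cS}$, let $\nabla_if=\sum_{s'}p(s'|i)f(s')-f(s_i)$. A \emph{flow} is a vector $x\in\mathbb R_+^{\cI}$ such that $\sum_ix_i\nabla_if=0$ for all $f$. Flows of mass one are the stationary state-action distributions of stationary policies. The optimal average reward $r^*$ is the maximum of $\sum_ix_i\mathcal R(i)$ over them \cite{Put}. The uniformly random policy induces an irreducible chain, and optional stopping at its hitting times gives
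\begin{equation}\label{eq:span}
\spn(f)\le C\max_i\nabla_if\qquad\text{for all }f\in\mathbb R^{\cS}.
\end{equation}

\begin{assumption}\label{as:2}
The optimal average reward satisfies $r^*<0$.
\end{assumption}

This can be enforced by subtracting any strict upper bound on $r^*$ from the rewards, which leaves the optimal policies unchanged.

\subsection{The Balanced Potential}
The \emph{gaps} of $V\in\mathbb R^{\cS}$ are the numbers $\Delta_i(V)=r^*-\mathcal R(i)-\nabla_iV$.

\begin{definition}
A vector $V$ is a \emph{balanced potential} if, for every $b\in\mathbb R$, the set $\{i:\Delta_i(V)\le b\}$ is the support of a (possibly zero) flow.
\end{definition}

\begin{lemma}\label{le:balanced}
Under Assumption~\ref{as:1}, a balanced potential $\hat V$ exists and is unique up to an additive constant. Its gaps are nonnegative, and they vanish exactly on the pairs used by some optimal flow.
\end{lemma}

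The proof is in Appendix~\ref{ap:balanced}. We write $\Delta(i)=\Delta_i(\hat V)$ and define
\[
\hat Q(s,a)=\hat V(s),\qquad \lambda(s,a)=\frac{|r^*|}{|r^*|+\Delta(s,a)}.
\]
If some optimal policy induces an irreducible chain, then every state has a zero gap. In that case $\hat V$ solves the Bellman equation and $\Delta$ consists of the usual action gaps. This fails in general.

\begin{example}\label{ex:1}
There are two states, and the agent may stay or switch. Staying pays $-1$ in the first state and $-3$ in the second, and switching pays $-2$. Then $\hat V=0$ is balanced, but it does not solve the Bellman equation. The value of $\lambda$ is $1$ for staying in the first state, $1/2$ for either switch, and $1/3$ for staying in the second state.
\end{example}

\section{Greedy Q-Learning with Harmonic Stepsizes}
\subsection{Algorithm}
Algorithm~\ref{alg} is Algorithm~1 of \cite{CN} with the behavior policy replaced by the greedy rule. Here $N_k(s,a)$ is the number of visits to $(s,a)$ in iterations $1,\dots,k$. In this section the stepsize function is
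\begin{equation}\label{eq:harm}
\gamma(z)=\frac{\alpha}{z+h},\qquad \alpha,h>0.
\end{equation}

\begin{algorithm}[ht]\caption{Greedy Undiscounted $Q$-Learning}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} any table $Q_1\in\mathbb R^{\cI}$, any state $S_1$, and a stepsize function $\gamma$.
\FOR{$k=1,2,\dots$}
\STATE Choose $A_k\in\arg\max_aQ_k(S_k,a)$, breaking ties by any nonanticipating rule.
\STATE Observe $R_k$ and $S_{k+1}$. Set $i_k=(S_k,A_k)$ and $\gamma_k=\gamma(N_k(i_k))$.
\STATE Set $Q_{k+1}(i_k)=Q_k(i_k)+\gamma_k\big(R_k+\max_aQ_k(S_{k+1},a)-Q_k(i_k)\big)$ and keep the other entries.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Almost-Sure Analysis}
\begin{theorem}\label{thm:1}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold. There are $\alpha_0,\kappa>0$, depending only on the MDP and the reward bound, such that Algorithm~\ref{alg} with stepsize \eqref{eq:harm}, $\alpha\ge\alpha_0$, and any $h>0$ satisfies the following a.s.
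\begin{enumerate}[(1)]
\item For every $(s,a)$, the ratio $N_k(s,a)/k^{\lambda(s,a)}$ converges to a random limit $\Xi(s,a)\in(0,\infty)$.
\item $\spn(Q_k-\hat Q)=O(k^{-\kappa})$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}. To state the consequences for control, define the pseudo-regret and the empirical policy by
\[
\mathrm{Reg}_k=\sum_iN_k(i)\Delta(i),\qquad \pi_k(a|s)=\frac{N_k(s,a)}{\sum_{a'}N_k(s,a')}.
\]
Let $r^{\pi_k}$ be the average reward of $\pi_k$. If all gaps vanish, every policy is optimal. Otherwise, let $\lambda_*$ be the largest value of $\lambda$ below one.

\begin{corollary}\label{cor:1}
In the setting of Theorem~\ref{thm:1}, if some gap is positive, then $\mathrm{Reg}_k/k^{\lambda_*}$ converges a.s.\ to a finite positive limit. Moreover, a.s.,
\begin{equation}\label{eq:reg}
kr^*-\sum_{l\le k}R_l=\mathrm{Reg}_k+O(\sqrt{k\log k}),\qquad r^*-r^{\pi_k}=(1+o(1))\frac{\mathrm{Reg}_k}{k}.
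\end{equation}
In particular, $\frac1k\sum_{l\le k}R_l\to r^*$ and $r^{\pi_k}\to r^*$ a.s.
\end{corollary}

See Appendix~\ref{ap:cor} for the proof. The exponents do not depend on $\alpha$. They do depend on the reward shift, and $\lambda_*\to0$ as the shifted value of $r^*$ approaches zero from below. The centering step of \cite{CN} changes neither the actions nor the temporal differences, so these results also cover the centered algorithm.

\section{Greedy Q-Learning without Tuning}
The threshold $\alpha_0$ is unknown to the agent. It disappears if we use
\begin{equation}\label{eq:logharm}
\gamma(z)=\frac{\alpha\log(z+h)}{z+h},\qquad \alpha,h>0.
\end{equation}

\begin{theorem}\label{thm:2}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold. For all $\alpha,h>0$, Algorithm~\ref{alg} with stepsize \eqref{eq:logharm} satisfies, a.s.,
\[
\frac{\log N_k(s,a)}{\log k}\to\sqrt{\lambda(s,a)}\ \text{ for all }(s,a),\qquad \spn(Q_k-\hat Q)\to0.
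\]
Equation \eqref{eq:reg} also holds. Hence $\frac1k\sum_{l\le k}R_l\to r^*$ and $r^{\pi_k}\to r^*$ a.s., at a polynomial rate.
\end{theorem}

Thus a single deterministic rule is almost surely optimal in all communicating MDPs with bounded negative rewards.

\section{The Necessity of the Sign and the Clock}
Consider one state, two actions with deterministic rewards $-c_1$ and $-c_2$, and $Q_1=0$. The temporal difference of a greedy action equals its reward. Hence $Q_{k+1}(a)=-c_a\Gamma(N_k(a))$, where
\[
\Gamma(z)=\sum_{1\le n\le z}\gamma(n).
\]
If both rewards are positive, the first action chosen is repeated forever. So Assumption~\ref{as:2} cannot be dropped.

Now let $0<c_1<c_2$. The greedy rule keeps $c_1\Gamma(N_k(1))-c_2\Gamma(N_k(2))$ bounded. For $\gamma(z)=z^{-\omega}$ with $0\le\omega<1$, this gives $N_k(2)/N_k(1)\to(c_1/c_2)^{1/(1-\omega)}$, and the regret is linear. With the universal stepsize $1/k$, the same reasoning gives the worse action logarithmic density $c_1/(c_1+c_2)$. For \eqref{eq:harm}, in contrast, $N_k(2)$ has order $k^{c_1/c_2}$.

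The example also suggests the general answer. If all entries fall like $\alpha|r^*|\log k$, a pair with mean temporal difference $-\sigma$ needs about $k^{|r^*|/\sigma}$ visits to keep pace. The counts of a trajectory are nearly a flow, so the pairs above any given scale must support a flow. This is the definition of a balanced potential. What has to be proved is that the algorithm reaches this equilibrium and does not cycle.

\section{Proof of Theorem~\ref{thm:1} and Theorem~\ref{thm:2}}\label{sec:proof}
\subsection{A Cost Reformulation}
From now on, $Q_k$ stands for $\hat Q-Q_k$, and $V_k(s)=\min_aQ_k(s,a)$. The algorithm becomes
\begin{equation}\label{eq:update}
Q_k(i_k)=V_k(S_k),\qquad Q_{k+1}(i_k)=(1-\gamma_k)V_k(S_k)+\gamma_k\big(\hat c_k+V_k(S_{k+1})\big),
\end{equation}
where $\hat c_k=-R_k+\hat V(S_k)-\hat V(S_{k+1})$. Let $\bar c$ be a constant bound on $|\hat c_k|$, and let $\mathcal F_k$ be the history up to and including $A_k$. Then $\mathbb E[\hat c_k|\mathcal F_k]=c_{i_k}$, where $c_i=g+\Delta(i)$ and $g=|r^*|$. Define the \emph{slack}
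\[
\sigma_k(i)=c_i+\sum_{s'}p(s'|i)V_k(s')-Q_k(i).
\]
The update adds $\gamma_k(\sigma_k(i_k)+\xi_k)$ to the entry $i_k$, where $\xi_k$ is a martingale difference.

Let $g=g_1<\dots<g_m$ be the distinct values of $c_i$. Define the \emph{levels} $I_\ell=\{i:c_i=g_\ell\}$, and put $U_\ell=I_1\cup\dots\cup I_\ell$ and $U_0=\emptyset$. Each $U_\ell$ is the support of a flow.

For $f\in\mathbb R^{\cS}$ and $U\subseteq\cI$, let
\[
\osc_if=\max_{s':\,p(s'|i)>0}|f(s')-f(s_i)|,\qquad \cV_U=\{f:\osc_if=0\text{ for all }i\in U\}.
\]
The linear space $\cV_U$ is closed under products and under composition with scalar functions, and $\cV_{\cI}$ consists of the constants. A \emph{flow modulo $U$} is a nonnegative vector $(x_j)_{j\notin U}$ with $\sum_jx_j\nabla_jf=0$ for all $f\in\cV_U$. Those of mass one form a polytope $\mathcal P_U$.

We use three elementary facts. First, both stepsize functions are eventually decreasing, $\Gamma(z)$ is asymptotic to $\alpha\log z$ or to $\frac\alpha2\log^2z$, and
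\begin{equation}\label{eq:ratio}
\sup_{z'\ge z}\big|\gamma(z')/\gamma(z)-z/z'\big|\to0\qquad\text{as }z\to\infty.
\end{equation}
Second, \emph{Abel summation}: if $b_l\in[0,\bar b]$ is monotone and all sums of consecutive $z_l$ are at most $\epsilon$ in absolute value, then $|\sum_lb_lz_l|\le\bar b\epsilon$. Third, the inequality $b-a-a\log(b/a)\ge(\sqrt b-\sqrt a)^2$ gives, for $f>0$,
\begin{equation}\label{eq:log}
\nabla_jf\ge f(s_j)\nabla_j\log f+\frac{p_{\min}}{4\|f\|_\infty}(\osc_jf)^2.
\end{equation}

\subsection{Asymptotic Monotonicity}
\begin{proposition}\label{prop:regular}
There is a constant $B$, depending only on the MDP and the reward bound, such that the following hold a.s.\ for either stepsize function, all $\alpha,h>0$, and every $i$.
\begin{enumerate}[(1)]
\item There is a coordinatewise nondecreasing sequence $\bar Q_k$ with $Q_k-\bar Q_k\to0$. The average $t_k$ of its entries satisfies $t_k\to\infty$ and $t_{k+1}-t_k\to0$.
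\item $N_k(i)\to\infty$. For large $k$, we have $\Gamma(N_k(i))\le Bt_k$ and $|Q_k(i)-t_k|\le B$.
\item $Q_k(i)-V_k(s_i)\to0$ and $\min(\sigma_k(i),0)\to0$.
\item If $\zeta_l$ is $\xi_l$ or $\one_{\{S_{l+1}=s'\}}-p(s'|i_l)$, then
\[
\sum_{l\ge k}\gamma_l\zeta_l\one_{\{i_l=i\}}=O(N_k(i)^{-1/4}),\qquad \sum_{l\le k}\zeta_l\one_{\{i_l=i\}}=O(N_k(i)^{3/4}).
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{ap:regular}. We call a sample path with these properties \emph{regular}. The rest of the argument is deterministic. We use $t_k$ as a clock and write $k(t)=\min\{k:t_k\ge t\}$.

The sum $\sum_{l\le k}(f(S_{l+1})-f(S_l))$ telescopes, so by Assumption~\ref{as:1} it is at most $\sum_j\osc_jf$ in absolute value. With Part (4), this shows that the counts are nearly a flow. For all $f$,
\begin{equation}\label{eq:balance}
\Big|\sum_jN_k(j)\nabla_jf\Big|\le\epsilon_k\sum_jN_k(j)\osc_jf,\qquad \epsilon_k=O\big(\max_jN_k(j)^{-1/4}\big).
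\end{equation}

\subsection{Layered Fluid Limits}\label{sec:fluid}
Fix a sequence of regular paths of the same MDP, indexed by $n$, of one of two kinds:
\begin{itemize}
\item paths with stepsize \eqref{eq:harm} for which $\alpha\to\infty$ as $n\to\infty$, where $h$ and the initialization may vary;
\item a single path with stepsize \eqref{eq:logharm}, repeated.
\end{itemize}
We suppress the index $n$ where possible. For a quantity $X_k$ defined on each path, put $\Limsup X_k=\limsup_n\limsup_kX_k$, and define $\Liminf$ similarly. Our next goal is the following result.

\begin{proposition}\label{prop:exponents}
We have $\Limsup\spn(Q_k)=0$ and $\Limsup|\Gamma(N_k(i))/t_k-1/c_i|=0$ for all $i$.
\end{proposition}

Choose $K_n$ so large that the following hold on path $n$ for $k\ge K_n$. The eventual inequalities of Proposition~\ref{prop:regular} are in force, and $\epsilon_k$ and all quantities that tend to zero in that proposition are at most $1/n$ in absolute value. On the range $z\ge\min_iN_k(i)/n$, the function $\gamma$ is decreasing, and both $\gamma(z)$ and the supremum in \eqref{eq:ratio} are at most $1/n$. We also arrange that the infimum of $z\gamma(z)$ on this range tends to infinity with $n$. We are free to enlarge $K_n$ later.

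A sequence of clock times $\tau_n\ge t_{K_n}+n$ is called \emph{late}. Fix one and put $k_n(t)=k(\tau_n+t)$. In this subsection, limits are taken as $n\to\infty$, and we pass to subsequences freely.

For $l\ge k\ge K_n$ we have $-o(1)\le V_l(s)-V_k(s)\le|\cS|(t_l-t_k)+o(1)$. By the Arzel\`a--Ascoli theorem, there is a function $v:\mathbb R\to\mathbb R^{\cS}$ such that
\[
Q_k(i)-\tau_n-v(t_k-\tau_n,s_i)\to0,\quad\text{uniformly for bounded }t_k-\tau_n.
\]
This \emph{fluid limit} is Lipschitz, and its derivative $u=\dot v$ has entries in $[0,|\cS|]$. The entries of $v(t)$ have average $t$ and lie within $B$ of $t$. The slacks converge to $\sigma_i(t)=c_i+\nabla_iv(t)\in[0,C]$.

We may assume that all ratios $N_{k_n(0)}(i)/N_{k_n(0)}(j)$ converge in $[0,\infty]$. Given $U\subsetneq\cI$, define
\[
W_k=\sum_{j\notin U}N_k(j),\qquad x_j=\lim_n\frac{N_{k_n(0)}(j)}{W_{k_n(0)}}\quad(j\notin U),\qquad L(U)=\{j\notin U:x_j>0\}.
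\]
By \eqref{eq:balance}, $x\in\mathcal P_U$. The \emph{layer} $L(U)$ consists of the heaviest pairs outside $U$. Starting from $\emptyset$ and repeatedly replacing $U$ by $U\cup L(U)$ produces a chain of sets that ends at $\cI$. We call $U$ \emph{tame} if, for some $K$ and all integers $T\ge1$,
\[
\limsup_n\big[\Gamma(W_{k_n(T)})-\Gamma(W_{k_n(-T)})\big]\le KT.
\]

\begin{lemma}\label{le:tame}
If $v(t)\in\cV_U$ for all $t$, then $U$ is tame.
\end{lemma}
\begin{proof}
Fix $t$. Put $k=k_n(t)$, $k'=k_n(t+g/(2|\cS|))$, and $b=\gamma(W_{k'})$. The sums below run over the $W_{k'}-W_k$ iterations $l\in(k,k']$ with $i_l\notin U$.

Along the visits to a fixed $j\notin U$, the ratio $b/\gamma_l$ is nondecreasing and at most one. Sums of consecutive terms $\gamma_l\sigma_l(j)$ along these visits equal increments of $Q(j)$ up to $o(1)$, so they are at most $g/2+o(1)$ in absolute value. Abel summation gives $b\sum_l\sigma_l(i_l)\le dg/2+o(1)$.

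For $f\in\cV_U$, the sum $\sum_l(f(S_{l+1})-f(S_l))$ telescopes, because the omitted terms vanish. Abel summation and Proposition~\ref{prop:regular}(4) therefore give
\begin{equation}\label{eq:tele}
b\sum_l\nabla_{i_l}f\to0.
\end{equation}
Take $f=v(t)$. On this interval $\sigma_l(j)\ge g/2+\nabla_jf-o(1)$, and hence $b(W_{k'}-W_k)\le d+o(1)$. Since $bW_{k'}\to\infty$, we get $W_k/W_{k'}\to1$. By \eqref{eq:ratio}, $\Gamma(W_{k'})-\Gamma(W_k)\le d+o(1)$. Summing over consecutive intervals proves the lemma.
\end{proof}

\begin{lemma}\label{le:limit}
If $U$ is tame, then $W_{k_n(t)}/W_{k_n(0)}\to1$ for all $t$. Along a subsequence, the limits
\[
y_j(t)=\lim_n\gamma(W_{k_n(0)})\big(N_{k_n(t)}(j)-N_{k_n(0)}(j)\big),\qquad j\notin U,
\]
exist, are nondecreasing, and grow at most linearly. In the Stieltjes sense, they satisfy
\begin{equation}\label{eq:fluid}
\sigma_j\,dy_j=x_j\,u(s_j)\,dt,\qquad \sum_{j\notin U}\nabla_jf\,dy_j=0\quad\text{for all }f\in\cV_U.
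\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from $\Gamma(W')-\Gamma(W)\ge W'\gamma(W')(1-W/W')$. Tameness, \eqref{eq:ratio}, and Helly's selection theorem then give the functions $y_j$. Put $b=\gamma(W_{k_n(0)})$. Along the visits to $j$ in a bounded clock interval, $b/\gamma_l$ is monotone and tends uniformly to $x_j$. By Abel summation, $b\sum_l\sigma_l(j)=\sum_l(b/\gamma_l)\gamma_l\sigma_l(j)$ tends to $x_j$ times the increment of $v(\cdot,s_j)$. It also tends to $\int\sigma_j\,dy_j$, which proves the first identity. The second is proved in the same way as \eqref{eq:tele}.
\end{proof}

A pair with $x_j=0$ can still carry flow in \eqref{eq:fluid}, but only while its slack is zero. The next lemma is the main step of the proof.

\begin{lemma}[Rigidity]\label{le:rigid}
Suppose that $U$ is tame and that $v(t)-v(0)\in\cV_U$ for all $t$. Let $L=L(U)$.
\begin{enumerate}[(1)]
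\item We have $v(t)-v(0)\in\cV_{U\cup L}$ for all $t$, and $\sigma_j$ is a positive constant for each $j\in L$.
\item If also $v(0)\in\cV_U$ and $L$ lies in a single level, then $v(t)\in\cV_{U\cup L}$ for all $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
We study the barrier $\Phi(t)=\sum_{j\in L}x_j\log\sigma_j(t)$.

\emph{Step One: The barrier is finite.} Let $j\in L$, and let $Y$ be the increment of $\sum_{i}y_i$ over $[t-2B-1,t]$. On this interval $v(\cdot,s_j)$ rises by at least one. By \eqref{eq:fluid}, $\sigma_j\ge x_j/Y$ somewhere in it. While $\sigma_j>0$, we have $d\log\sigma_j\ge-u(s_j)\,dt/\sigma_j=-dy_j/x_j$. Hence $\sigma_j(t)\ge(x_j/Y)e^{-Y/x_j}>0$. Since the $y_i$ grow at most linearly, $Y$ is bounded along some sequence $t\to-\infty$. Thus $\limsup_{t\to-\infty}\Phi(t)>-\infty$.

\emph{Step Two: The barrier is nondecreasing.} For almost every $t$, we have $u\in\cV_U$, the pointwise derivative $\dot y$ is a flow modulo $U$, and $\sigma_j\dot y_j=x_ju(s_j)$. Fix such a $t$ and $\epsilon>0$. Suppose that $j\notin U\cup L$ and $\dot y_j>0$. Then $\sigma_j$ attains its minimum value zero at $t$, so $\nabla_ju=\dot\sigma_j=0$. Jensen's inequality gives $\nabla_j\log(u+\epsilon)\le0$. Testing the flow $\dot y$ against $\log(u+\epsilon)$ therefore yields
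\[
\sum_{j\in L}\frac{x_j}{\sigma_j}\,u(s_j)\nabla_j\log(u+\epsilon)\ge0.
\]
Apply \eqref{eq:log} to $u+\epsilon$ and let $\epsilon\to0$. Since $\epsilon\log\epsilon\to0$, we obtain
\begin{equation}\label{eq:dissipation}
\dot\Phi=\sum_{j\in L}\frac{x_j}{\sigma_j}\nabla_ju\ge\frac1C\sum_{j\in L}x_j(\osc_ju)^2.
\end{equation}
By Step One, $\Phi$ has a finite limit $\Phi_-$ at $-\infty$. Hence the slacks $\sigma_j$, $j\in L$, are bounded away from zero. Also $|\dot\sigma_j|\le\osc_ju$ is square integrable. For fixed $T$, the variation of $\sigma_j$ on $[t,t+T]$ thus tends to zero as $t\to-\infty$.

\emph{Step Three: The barrier starts at its maximum.} Let $f\in v(0)+\cV_U$ be such that $\sigma_j^f=c_j+\nabla_jf$ is nonnegative for all $j$ and positive on $L$. Test $\dot y$ against $f-v(t)$. Pairs outside $L$ contribute nonnegative terms, so
\[
0=\sum_{j\notin U}\dot y_j(\sigma_j^f-\sigma_j)\ge\sum_{j\in L}x_ju(s_j)\Big(\frac{\sigma_j^f}{\sigma_j}-1\Big)\ge\sum_{j\in L}x_ju(s_j)\log\frac{\sigma_j^f}{\sigma_j}.
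\]
Integrate over $[t,t+T]$, where $|\int u(s_j)-T|\le2B$, and divide by $T$. Letting $t\to-\infty$ and then $T\to\infty$ gives
\begin{equation}\label{eq:max}
\sum_{j\in L}x_j\log\sigma_j^f\le\Phi_-.
\end{equation}
Taking $f=v(t)$ shows that $\Phi$ is constant. Part (1) now follows from \eqref{eq:dissipation}.

For Part (2), let $L\subseteq I_\ell$. Taking $f=0$ in \eqref{eq:max} gives $\Phi\ge\log g_\ell$. On the other hand, $\sum_jx_j\sigma_j=g_\ell$ because $x\in\mathcal P_U$ and $v(t)\in\cV_U$. Strict concavity of the logarithm forces $\nabla_jv=0$ on $L$. Finally, we have the identity
\begin{equation}\label{eq:square}
\nabla_j(f^2)=\sum_{s'}p(s'|j)\big(f(s')-f(s_j)\big)^2+2f(s_j)\nabla_jf.
\end{equation}
Testing $x$ against $v(t)^2$ therefore gives $\osc_jv(t)=0$ on $L$.
\end{proof}

\begin{lemma}\label{le:growth}
Suppose that $v(t)\in\cV_U$ for all $t$. Let $0\le b\le\min_{j\notin U}c_j$ and $G_k=\sum_{j\notin U}(c_j-b)N_k(j)$, and suppose that $\rho=\sum_jx_j(c_j-b)>0$. Let $\beta(U,b)$ be the smallest value exceeding $b$ that $c_\mu=\sum_j\mu_jc_j$ takes at a vertex $\mu$ of $\mathcal P_U$. Then, for all $T>0$,
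\[
\limsup_n\big[\Gamma(G_{k_n(T)})-\Gamma(G_{k_n(0)})\big]\le\frac{T+2B}{\beta(U,b)}.
\]
\end{lemma}
\begin{proof}
Lemmas~\ref{le:tame}--\ref{le:rigid} apply. Since $G_{k_n(t)}/W_{k_n(0)}\to\rho$, Equation \eqref{eq:ratio} shows that the bracket tends to $\rho^{-1}\sum_j\int_0^T(c_j-b)\,dy_j$. Expanding $v(t)$ in a basis of $\cV_U$ and using \eqref{eq:fluid}, we may replace $c_j$ by $\sigma_j$ in this sum. Put $w=v(T)-v(0)$ and $z_j=x_jw(s_j)$. By \eqref{eq:fluid} and $b\ge0$,
\[
\sum_{j\notin U}\int_0^T(\sigma_j-b)\,dy_j\le\sum_{j\in L(U)}z_j(1-b/\sigma_j).
\]
Since $w\in\cV_{U\cup L(U)}$, we have $\sum_jz_j\nabla_jf=\sum_jx_j\nabla_j(wf)=0$ for $f\in\cV_U$. So $z$ is a nonnegative combination of vertices $\mu$ of $\mathcal P_U$ supported in $L(U)$. Each of them has $\sum_j\mu_j\sigma_j=c_\mu\ge b$, and Jensen's inequality gives
\[
\sum_j\mu_j(1-b/\sigma_j)\le\frac{c_\mu-b}{c_\mu}\le\frac{c_\mu-b}{\beta(U,b)}.
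\]
Hence $\sum_jz_j(1-b/\sigma_j)\le\sum_jz_j(c_j-b)/\beta(U,b)\le(T+2B)\rho/\beta(U,b)$.
\end{proof}

\subsection{Identifying the Exponents}
We now prove Proposition~\ref{prop:exponents}. Write $X_k(i)=\Gamma(N_k(i))/t_k$. We show by induction on $\ell$ that
\begin{equation}\label{eq:H}
\Limsup|X_k(i)-1/c_i|=0\ \text{ for }i\in U_\ell,\qquad \Limsup X_k(j)<1/g_\ell\ \text{ for }j\notin U_\ell.
\end{equation}
Assume \eqref{eq:H} for $\ell-1$. Nothing is assumed when $\ell=1$.

\paragraph{Step One: The Earlier Levels Are in Equilibrium.} Let $i\in U_{\ell-1}$ and $c_j>c_i$. On every path with large $n$, we have $\limsup_kX_k(j)/X_k(i)<1$, so $N_k(j)/N_k(i)\to0$. Enlarge $K_n$ so that these ratios are at most $1/n$. In every fluid limit, the chain of layers then passes through $U_1,\dots,U_{\ell-1}$, and each layer up to that point lies in a single level. Lemmas~\ref{le:tame} and~\ref{le:rigid}(2), applied along the chain, give
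\begin{equation}\label{eq:early}
v(t)\in\cV_{U_{\ell-1}}\quad\text{for all }t.
\end{equation}

\paragraph{Step Two: Upper Bounds.} Apply Lemma~\ref{le:growth} with $U=U_{\ell-1}$ and $b=0$, so that $\beta(U,0)\ge g_\ell$. The late sequence was arbitrary, and therefore
\[
\limsup_n\limsup_{t\to\infty}\big[\Gamma(G_{k(t+T)})-\Gamma(G_{k(t)})\big]\le(T+2B)/g_\ell.
\]
Summing over consecutive intervals and letting $T\to\infty$ gives $\Limsup\Gamma(G_k)/t_k\le1/g_\ell$. Constant factors in the argument do not affect the asymptotics of $\Gamma$. Hence
\begin{equation}\label{eq:upper}
\Limsup X_k(j)\le1/g_\ell\quad\text{for }j\notin U_{\ell-1}.
\end{equation}

If $\ell<m$, continue along the chain to the first $U\supseteq U_{\ell-1}$ with $L(U)\not\subseteq I_\ell$. Then $U\subseteq U_\ell$, and $v(t)\in\cV_U$ as in Step One. Lemma~\ref{le:growth} applies with $b=g_\ell$. The set $U$ may depend on the fluid limit, but $G_k=\sum_{j\notin U_\ell}(c_j-g_\ell)N_k(j)$ does not. There are finitely many choices of $U$, so the same argument gives
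\[
\Limsup X_k(j)\le\frac{1}{\min_U\beta(U,g_\ell)}<\frac1{g_\ell}\quad\text{for }j\notin U_\ell.
\]

\paragraph{Step Three: Lower Bounds.} For integers $q$, let $e_q(i)=\Gamma(N_{k(q+1)}(i))-\Gamma(N_{k(q)}(i))$ and $e_q=\sum_ie_q(i)$. By Proposition~\ref{prop:regular}(2), the Ces\`aro averages of $e_q$ have limit superior at most $dB$. Fix $K>9dB$. Call $q$ \emph{good} on path $n$ if $\sum_{|q'-q|\le T}e_{q'}\le KT$ for $T=1,\dots,n$. By the Vitali covering argument behind the Hardy--Littlewood maximal inequality, the other integers have upper density at most $9dB/K$.

Consider a fluid limit along a late sequence of good integers $\tau_n$. Since $\gamma$ is decreasing, an increment of $\Gamma(W)$ is at most the sum of the increments of the $\Gamma(N(j))$. So every $U$ is tame. Lemma~\ref{le:rigid}(1), applied along the whole chain, shows that $v(t)=v(0)+t$ and that every $\sigma_j$ is a positive constant. Each entry rises by $1+o(1)$ in a unit of clock time, and hence $e_{\tau_n}(j)\to1/\sigma_j$.

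Take a flow with support $U_\ell$, restrict it to $I_\ell$, and normalize it. This gives $\mu\in\mathcal P_{U_{\ell-1}}$ with support $I_\ell$. By \eqref{eq:early}, $\sum_j\mu_j\sigma_j=g_\ell$, so $\sum_j\mu_j/\sigma_j\ge1/g_\ell$. This holds for every late sequence of good integers. Summing $e_q(j)$ over the good $q$ therefore yields
\[
\Liminf\sum_{j\in I_\ell}\mu_jX_k(j)\ge(1-9dB/K)/g_\ell.
\]
Let $K\to\infty$. Together with \eqref{eq:upper}, this gives $\Limsup|X_k(j)-1/g_\ell|=0$ for all $j\in I_\ell$, and \eqref{eq:H} follows.

Once \eqref{eq:H} is known for $\ell=m$, Step One shows that $v(t)\in\cV_{\cI}$ in every fluid limit. Thus $\Limsup\spn(Q_k)=0$, and Proposition~\ref{prop:exponents} is proved.

\paragraph{Proof of Theorem~\ref{thm:2}.} Apply Proposition~\ref{prop:exponents} to a single regular path. It gives $\spn(Q_k)\to0$ and $\frac\alpha2\log^2N_k(i)\sim t_k/c_i$. Since $\log k\sim\max_i\log N_k(i)$, we obtain $\log N_k(i)/\log k\to\sqrt{g/c_i}$. Equation \eqref{eq:reg} is proved for both stepsizes in Appendix~\ref{ap:cor}. \qed

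\subsection{From Exponents to Power Laws}
It remains to prove Theorem~\ref{thm:1}. Fix a small $\epsilon>0$, depending only on the MDP and the reward bound, to be specified below. By Proposition~\ref{prop:exponents}, there is $\alpha_0$ such that every regular path with stepsize \eqref{eq:harm} and $\alpha\ge\alpha_0$ eventually satisfies
\begin{equation}\label{eq:near}
\spn(Q_k)\le\epsilon,\qquad |\alpha\log N_k(i)/t_k-1/c_i|\le\epsilon\quad\text{for all }i.
\end{equation}
Otherwise, a sequence of exceptions with $\alpha\to\infty$ would contradict that proposition. Fix such a path. Constants in $O(\cdot)$ may now depend on the path and on $\alpha$, while $C$ does not.

For small $\epsilon$, all slacks eventually lie in $[g/2,2\bar c]$. Write $v(t)=V_{k(t)}$ and $N_j(t)=N_{k(t)}(j)$. By \eqref{eq:near}, there is $\kappa_0>0$, depending only on $g_1,\dots,g_m$, such that the functions
\[
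\eta_\ell(t)=\exp(-10^{-\ell}\kappa_0t/\alpha)
\]
satisfy $N_j^{-1/4}=O(\eta_0^2)$ for all $j$, and $N_j/N_i=O(\eta_0^2)$ whenever $c_j>c_i$. We take $\epsilon$ so small that also $N_j/N_i=O(\eta_m^{-1/10})$ whenever $c_j=c_i$.

Let $E_k(i)=\sum_{l\ge k}\gamma_l\xi_l\one_{\{i_l=i\}}=O(\eta_0^2)$. Since the slacks are positive, $Q_k+E_k$ is eventually nondecreasing. We use it as $\bar Q_k$, which changes $t_k$ by $o(1)$. If $l$ is the last visit to $i$ before $k$, then $t_k-t_l=O(1)$ by Proposition~\ref{prop:regular}(2). Hence $Q_k(i)=V_l(s_i)+O(\eta_0^2)\le V_k(s_i)+O(\eta_0^2)$. It follows that $Q_k(i)=v(t_k,s_i)+O(\eta_0^2)$.

We prove by induction on $\ell$ that
\begin{equation}\label{eq:claim}
\osc_jv(t)=O(\eta_\ell^2)\quad\text{for }j\in U_\ell.
\end{equation}
Assume this for $\ell-1$, and put $U=U_{\ell-1}$ and $\eta=\eta_{\ell-1}(t)$. Replace $v$ by its orthogonal projection onto $\cV_U$, which changes it by $O(\eta^2)$. Define
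\[
\sigma_j=c_j+\nabla_jv(t),\qquad u=\frac{v(t+\eta)-v(t)}{\eta}\in\cV_U.
\]

\paragraph{Step One: All States Move at Comparable Speeds.} The entries of $u$ are at least $-O(\eta)$, and their average is $1+O(\eta)$. During $[t,t+\eta]$ the slacks vary by $O(\eta)$. Summing the updates of pair $j$ over this interval gives
\begin{equation}\label{eq:counts}
N_j(t+\eta)=N_j(t)\Big(1+\frac{\eta\,u(s_j)}{\alpha\sigma_j}+O(\eta^2)\Big).
\end{equation}
Subtracting \eqref{eq:balance} at times $t$ and $t+\eta$, we obtain, uniformly in $f$,
\begin{equation}\label{eq:balance2}
\sum_jN_j\frac{u(s_j)}{\sigma_j}\nabla_jf=O(\eta)\sum_jN_j\osc_jf.
\end{equation}
Take $f=\one_X$ for a nonempty proper subset $X$ of $\cS$. By \eqref{eq:balance}, the masses of $N$ entering and leaving $X$ agree up to a factor $1+O(\eta^2)$. Then \eqref{eq:balance2} gives $\min_Xu\le(4\bar c/g)\max_{\cS\setminus X}u+O(\eta)$. Applying this to the superlevel sets of $u$ shows that $1/C\le u\le C$ for large $t$.

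\paragraph{Step Two: A Coercivity Bound.} Let $x_j=N_j/\sum_{i\in I_\ell}N_i$. In this step and the next, sums run over $j\in I_\ell$. For $f\in\cV_U$ of bounded span, the earlier levels drop out of \eqref{eq:balance} and \eqref{eq:balance2}, and the later levels have relative weight $O(\eta^2)$. Hence
\begin{equation}\label{eq:two}
\sum_jx_j\nabla_jf=O(\eta^2),\qquad \sum_jx_j\frac{u(s_j)}{\sigma_j}\nabla_jf=O(\eta).
\end{equation}
Put $D=\sum_jx_j(\osc_ju)^2$ and $F=\sum_jx_j(\nabla_jv)^2$. We claim that
\begin{equation}\label{eq:coercive}
F\le CD+O(\eta).
\end{equation}

First, for every flow $\mu$ modulo $U$ supported in $I_\ell$ and all $f,f'\in\cV_U$,
\begin{equation}\label{eq:bilinear}
\Big|\sum_j\mu_jf(s_j)\nabla_jf'\Big|\le C\Big(\sum_j\mu_j(\osc_jf)^2\Big)^{1/2}\Big(\sum_j\mu_j(\nabla_jf')^2\Big)^{1/2}.
\end{equation}
To see this, fix $\mu$. The bilinear form on the left vanishes when the second seminorm on the right does. When the first seminorm vanishes, the form equals $\sum_j\mu_j\nabla_j(ff')=0$. In finite dimension, this implies \eqref{eq:bilinear} with a constant depending on $\mu$. By the Cauchy--Schwarz inequality, the largest constant over the finitely many vertices of $\mathcal P_U$ works for every $\mu$.

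By Hoffman's error bound \cite{Hof}, a nonnegative vector that satisfies a fixed homogeneous linear system up to an error $\delta$ is within $O(\delta)$ of a nonnegative solution. So $x$ is within $O(\eta^2)$ of such a flow $\mu$. Now use $(\nabla_jv)^2/\sigma_j=\nabla_jv-g_\ell\nabla_jv/\sigma_j$, the second relation of \eqref{eq:two} with $f=v$, and \eqref{eq:bilinear}. They give
\[
\frac FC\le\sum_jx_ju(s_j)\frac{(\nabla_jv)^2}{\sigma_j}=\sum_jx_ju(s_j)\nabla_jv+O(\eta)\le C\sqrt{DF}+O(\eta),
\]
which implies \eqref{eq:coercive}.

\paragraph{Step Three: The Drift Inequality.} Let $\mathcal L(t)=\sum_jx_j\varphi(\sigma_j/g_\ell)$, where $\varphi(z)=z-1-\log z$. Then $F/C\le\mathcal L\le CF$. By \eqref{eq:log} and the second relation of \eqref{eq:two} with $f=\log u$,
\[
\sum_jx_j\nabla_ju/\sigma_j\ge D/C-O(\eta).
\]
By \eqref{eq:counts}, each $x_j$ grows by a factor of at most $1+C\eta/\alpha+O(\eta^2)$ during $[t,t+\eta]$. Taylor's formula, the first relation of \eqref{eq:two}, and \eqref{eq:coercive} give
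\begin{align*}
\mathcal L(t+\eta)&\le\Big(1+\frac{C\eta}{\alpha}\Big)\mathcal L(t)+\eta\sum_jx_j\Big(\frac1{g_\ell}-\frac1{\sigma_j}\Big)\nabla_ju+O(\eta^2)\\
&\le\Big(1+\frac{C\eta}{\alpha}-\frac\eta C\Big)\mathcal L(t)+O(\eta^2).
\end{align*}
Enlarge $\alpha_0$ so that $(C+\kappa_0)/\alpha_0\le1/(2C)$. Since $\eta_{\ell-1}(t+\eta)\ge\eta(1-\kappa_0\eta/\alpha)$, the ratio $\mathcal L/\eta$ stays bounded along the divergent grid generated by $t\mapsto t+\eta_{\ell-1}(t)$. Between grid points $\mathcal L$ changes by $O(\eta)$. Thus $F=O(\eta)$.

Apply the first relation of \eqref{eq:two} to $(v-t)^2$ and use \eqref{eq:square}. This gives $\sum_jx_j(\osc_jv)^2=O(\eta^{1/2})$. Since $1/x_j=O(\eta^{-1/10})$, we get $\osc_jv=O(\eta^{1/5})=O(\eta_\ell^2)$ on $I_\ell$. This proves \eqref{eq:claim}.

\paragraph{Proof of Theorem~\ref{thm:1}.} For $\ell=m$, Equation \eqref{eq:claim} gives $\spn(Q_k)=O(\eta_m(t_k)^2)$. By \eqref{eq:near}, $\alpha\log k\le Ct_k$ for large $k$, which proves Part (2). It follows that $\sum_k\gamma_k|\sigma_k(i_k)-c_{i_k}|<\infty$. Summing the updates shows that $Q_k(i)-\alpha c_i\log N_k(i)$ converges. Since $Q_k(i)-t_k\to0$, the sequence $N_k(i)e^{-t_k/(\alpha c_i)}$ has a finite positive limit for every $i$. As $k=\sum_iN_k(i)$, so does $ke^{-t_k/(\alpha g)}$. Eliminating $t_k$ proves Part (1), because $\lambda(i)=g/c_i$. \qed

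\section{Discussion on Assumption~\ref{as:1}}
Both theorems extend to weakly communicating MDPs with $r^*<0$. Under any policy, the trajectory enters the closed communicating class after an a.s.\ finite time. From then on, the algorithm reads and updates only the entries of that class. The theorems allow any initial state and table, so they apply to the restricted MDP, and the agent earns $r^*$. In a general multichain MDP, one wrong action may be irreversible, and no algorithm that uses a single trajectory can guarantee optimality.

\section{Conclusion}
We have shown that undiscounted $Q$-learning with adaptive stepsizes explores on its own when $r^*<0$. Acting greedily, it earns the optimal average reward almost surely, and the balanced potential determines how often it visits each pair. Two questions remain open.
\begin{enumerate}[(1)]
\item The threshold $\alpha_0$ comes from a compactness argument and is not explicit. Proposition~\ref{prop:regular} holds for every $\alpha>0$, but we do not know whether Theorem~\ref{thm:1} does.
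\item Our rates are almost-sure and asymptotic. Bounds on the transient phase and on the tails of $\Xi(s,a)$ are needed for guarantees in finite time or in expectation.
\end{enumerate}

\appendix
\begin{center}{\LARGE\bfseries Appendices}\end{center}

\section{Proofs of Lemma~\ref{le:balanced} and Corollary~\ref{cor:1}}
\subsection{Proof of Lemma~\ref{le:balanced}}\label{ap:balanced}
\emph{Existence.} For $\theta\ge1$, let $\Psi_\theta(V)=\sum_ie^{-\theta\Delta_i(V)}$. If $\Psi_\theta(V)\le\Psi_\theta(0)$, then $\Delta_i(V)\ge\min_j\Delta_j(0)-\log d$ for all $i$. By \eqref{eq:span}, $\Psi_\theta$ has a minimizer $V_\theta$ that is bounded uniformly in $\theta$. Let $V_\theta\to\hat V$ along a sequence $\theta\to\infty$. The first-order condition says that $x_i^\theta=e^{-\theta\Delta_i(V_\theta)}$ is a flow.

Let $U=\{i:\Delta_i(\hat V)\le b\}$. Then $x^\theta_j=o(x^\theta_i)$ for $i\in U$ and $j\notin U$. Fix $i\in U$ and $s'$ with $p(s'|i)>0$. Let $X$ be the set of states reachable from $s'$ through pairs in $U$, including $s'$. Only pairs outside $U$ can leave $X$, so the mass leaving $X$ is $o(x_i^\theta)$. The mass entering $X$ is the same, and hence $s_i\in X$. Thus every transition of $U$ lies on a cycle of transitions of $U$. The policy that chooses uniformly among the pairs in $U$ therefore makes all their states recurrent. A stationary measure of full support gives a flow with support $U$.

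\emph{Uniqueness.} Let $\Delta\ne\Delta'$ be the gaps of two balanced potentials, and let $b$ be the smallest number at which their sublevel sets differ. By symmetry, assume that $\Delta(i)=b<\Delta'(i)$ for some $i$. We have $\Delta'\ge\Delta$ on $\{\Delta\le b\}$. A flow $x$ with this support then has $\sum_ix_i(\Delta'(i)-\Delta(i))>0$. This sum is zero for every flow, a contradiction. So the gaps agree, and by \eqref{eq:span} the potentials differ by a constant.

\emph{Zero gaps.} A flow of mass one satisfies $\sum_ix_i\Delta(i)=r^*-\sum_ix_i\mathcal R(i)\ge0$, with equality exactly when it is optimal. The pairs of smallest gap support a flow, so all gaps are nonnegative. Hence the optimal flows are those supported in $\{\Delta=0\}$, and one of them has exactly this support. \qed

\subsection{Proof of Corollary~\ref{cor:1}}\label{ap:cor}
The first claim follows from Theorem~\ref{thm:1}(1). We prove \eqref{eq:reg} for both stepsize functions. We have
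\[
r^*-R_l=\Delta(i_l)+(\hat c_l-c_{i_l})+\hat V(S_{l+1})-\hat V(S_l).
\]
The middle terms are bounded martingale differences. Azuma's inequality and the Borel--Cantelli lemma give the first relation.

For large $k$, the policy $\pi_k$ induces an irreducible chain. Write its stationary state-action distribution as $w(s_j)N_k(j)$, and let $X$ be a nonempty proper subset of $\cS$. This vector is a flow. By \eqref{eq:balance}, the masses of $N_k$ entering and leaving $X$ agree up to a factor $1+o(1)$. Hence $\min_Xw\le(1+o(1))\max_{\cS\setminus X}w$. Applied to the superlevel sets of $w$, this gives $w=(1+o(1))/k$. The second relation follows from $r^*-r^{\pi_k}=\sum_jw(s_j)N_k(j)\Delta(j)$. \qed

\section{Proof of Proposition~\ref{prop:regular}}\label{ap:regular}
We use the cost form \eqref{eq:update}. Constants in $O(\cdot)$ may depend on the sample path. Each value of $N_k(i_k)$ occurs at most $d$ times, so $\gamma_k\to0$.

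\subsection{Frequently Visited Pairs Have Large Entries}
We first show that, a.s.,
\begin{equation}\label{eq:lower}
Q_k(i)\ge\tfrac g5\,\Gamma(N_k(i))-O(1).
\end{equation}
For stepsize \eqref{eq:harm}, let $\phi(x)=x$ and $\theta=2/(\alpha g)$. For stepsize \eqref{eq:logharm}, let $\phi(x)=\sqrt x$ on $[1,\infty)$, $\phi(x)=(1+x)/2$ elsewhere, and $\theta^2=8/(\alpha g)$. The function $\psi=e^{-\theta\phi}$ is convex and decreasing. Put $\chi=-\psi'$. Since $\log\chi$ is Lipschitz,
\[
\psi(x+z)=\psi(x)-z\chi(x)+O(z^2)\chi(x),
\]
with a deterministic constant, uniformly in $x$ and $|z|\le1$. Fix $\delta>0$ so small that $\psi(x-\delta)\le\min\{2\psi(x),\psi(x)+\frac g4\chi(x)\}$ for all $x$. Let $w(0)=4$ and $w(n)=\max\{4,1/\gamma(n)\}$, and define
\[
Z_k=\sum_iw(N_{k-1}(i))\,\psi(Q_k(i))-\psi(V_k(S_k)-\delta)\ \ge\ \frac12\sum_iw(N_{k-1}(i))\,\psi(Q_k(i)).
\]

Suppose that $n=N_k(i_k)$ exceeds a large deterministic constant. Put $x=V_k(S_k)$ and $y=V_k(S_{k+1})$. By \eqref{eq:update} and convexity,
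\[
w(n)\psi(Q_{k+1}(i_k))\le(w(n)-1)\psi(x+\gamma_k\hat c_k)+\psi(y+\gamma_k\hat c_k).
\]
The first term on the right has conditional mean at most $(w(n)-1)\psi(x)-\frac{3g}4\chi(x)$. Whether or not $S_{k+1}=S_k$, we have $V_{k+1}(S_{k+1})\le y+\gamma_k\bar c$. So the second term is at most $\psi(V_{k+1}(S_{k+1})-\delta)$. Therefore
\[
\mathbb E[Z_{k+1}|\mathcal F_k]-Z_k\le\big(w(n)-w(n-1)-\tfrac g2\theta\phi'(x)\big)\psi(x).
\]
For \eqref{eq:harm}, the right side is zero. For \eqref{eq:logharm}, we have $w(n)-w(n-1)\le1/(\alpha\log n)$. The right side is then positive only if $x>1$ and $\theta\sqrt x>2\log n$, in which case $\psi(x)<n^{-2}$.

Only finitely many iterations have small $n$, so the positive parts of the conditional increments of $Z_k$ are summable a.s. A nonnegative adapted process with this property converges a.s.\ \cite{RS}. Hence $\theta\phi(Q_k(i))\ge\log w(N_{k-1}(i))-O(1)$, which implies \eqref{eq:lower}. In particular, $Q_k$ is bounded below, and $M_k=\max_{l\le k}\max_iQ_l(i)$ tends to infinity.

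\subsection{Every State Follows the Maximum}
Since $\sum_n\gamma(n)^2<\infty$, the series $\sum_k\gamma_k\one_{\{i_k=i\}}(\one_{\{S_{k+1}=s'\}}-p(s'|i))$ converge a.s. Let $\Lambda$ be a constant to be chosen. Take $k_1$ with $\gamma_k\le1/2$ for all $k\ge k_1$, and let $k_{q+1}=\min\{k:M_k\ge M_{k_q}+\Lambda\}$. We call $[k_q,k_{q+1}]$ the $q$-th window. One update raises $M_k$ by at most $\bar c$, so $M_{k_q}=O(q)$. We claim that, for large $q$:
\begin{enumerate}[(a)]
\item every state has $V_k(s)\ge M_{k_q}+1$ at some iteration of the window;
\item the stepsizes used by each pair in the window sum to at least $1/2$.
\end{enumerate}

Let $M=M_{k_{q+1}}$, and let $e(s)\ge0$ be the minimum of $M-V_k(s)$ over the window. The last update of the window sets an entry to $M$. By \eqref{eq:update}, the state of that entry has $e(s)\le\bar c$.

Now let $s$ be any state with $e(s)+\bar c\le\Lambda/2$. Let the minimum be attained at iteration $l$, and let $i$ be any pair at $s$. Unrolling the updates of $i$ in $[k_q,l)$ gives
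\[
Q_l(i)=\rho\,Q_{k_q}(i)+\sum_k\omega_k\big(\hat c_k+V_k(S_{k+1})\big),\qquad \rho+\sum_k\omega_k=1,
\]
where $\rho\ge0$ and $\omega_k/\gamma_k\in[0,1]$ is nondecreasing along the visits. Since $Q_l(i)\ge V_l(s)$,
\[
e(s)+\bar c\ge\rho\Lambda+\sum_k\omega_k\,e(S_{k+1}).
\]
Thus $\rho\le1/2$, which gives (b) for $i$. If $p(s'|i)>0$, Abel summation shows that
\[
\sum_k\omega_k\one_{\{S_{k+1}=s'\}}=(1-\rho)p(s'|i)+o(1)\ge p_{\min}/3
\]
for large $q$. Hence $e(s')\le3(e(s)+\bar c)/p_{\min}$. Let $\bar e$ be the result of applying the map $z\mapsto3(z+\bar c)/p_{\min}$ to $\bar c$ a total of $|\cS|$ times, and choose $\Lambda=2(\bar e+\bar c+1)$. By Assumption~\ref{as:1}, $e(s)\le\bar e$ for all $s$. This proves (a) and (b).

By (b) and \eqref{eq:lower}, $\Gamma(N_{k_q}(i))=\Theta(q)$ for every $i$, and $\|Q_k\|_\infty=O(q)$ in window $q$. In particular, $N_k(i)\to\infty$, and the conditional variance of $\zeta_k$ is $O(\Gamma(N_k(i_k))^2)$. Since $\sum_n\gamma(n)^2\Gamma(n)^2n^{1/2}<\infty$, the martingale $\sum_k\gamma_kN_k(i)^{1/4}\zeta_k\one_{\{i_k=i\}}$ has finite predictable quadratic variation, and so it converges a.s. Abel summation and Kronecker's lemma give Part (4).

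\subsection{The Iterates Approach Their Running Maximum}
Let $[\mathcal H(Q)](i)=c_i+\sum_{s'}p(s'|i)\min_aQ(s',a)$. This operator is monotone and commutes with the addition of constants. Put $\tilde Q_k=Q_k+E_k$, where $E_k(i)=\sum_{l\ge k}\gamma_l\xi_l\one_{\{i_l=i\}}$. In window $q$, all counts are at least $\exp(\Omega(\sqrt q))$, so $E_k=O(q^{-3})$. Only the entry $i_k$ of $\tilde Q$ changes at iteration $k$, and
\begin{equation}\label{eq:denoised}
\tilde Q_{k+1}(i_k)=(1-\gamma_k)\tilde Q_k(i_k)+\gamma_k\big([\mathcal H(\tilde Q_k)](i_k)+O(q^{-3})\big).
\end{equation}

Let $\bar Q_k$ be the coordinatewise running maximum of $\tilde Q$, started at an iteration after which $\|E_k\|_\infty<1/2$. By (a), every coordinate sets a strict record in every late window. If iteration $k$ sets a record for $i$, then \eqref{eq:denoised} shows that the new value is at most $[\mathcal H(\tilde Q_k)](i)+O(q^{-3})$. By monotonicity, throughout window $q$,
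\begin{equation}\label{eq:sub}
\bar Q_k\le\mathcal H(\bar Q_k)+O(q^{-3}).
\end{equation}
Let $D_k=\bar Q_k-\tilde Q_k\ge0$ and $\nu_k=\max_iD_k(i)$. Since $\mathcal H(\tilde Q_k)\ge\mathcal H(\bar Q_k)-\nu_k$, Equations \eqref{eq:denoised} and \eqref{eq:sub} give
\[
D_{k+1}(i_k)\le(1-\gamma_k)D_k(i_k)+\gamma_k\big(\nu_k+O(q^{-3})\big).
\]
Let $\Omega_q$ be the sum of the stepsizes in window $q$, so that $\Omega_1+\dots+\Omega_q=O(q)$. Then $\nu_k\le\nu_{k_q}+O(q^{-2})$ in that window. Each coordinate of $D$ vanishes at some point of the window, and the product of the factors $1-\gamma_k$ over the window is at least $e^{-2\Omega_q}$. Therefore
\[
\nu_{k_{q+1}}\le(1-e^{-2\Omega_q})\,\nu_{k_q}+O(q^{-2}).
\]
Since $\liminf_q\Omega_q<\infty$, we have $\sum_qe^{-2\Omega_q}=\infty$, and so $\nu_k\to0$. Thus $Q_k-\bar Q_k\to0$. A single update has size $O(\gamma_k\Gamma(N_k(i_k)))\to0$, which completes Part (1).

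Equation \eqref{eq:sub} now gives $\min(\sigma_k(i),0)\to0$. If $l$ is the last visit to $i$ before $k$, then $l\to\infty$ and $Q_k(i)=V_l(s_i)+o(1)\le V_k(s_i)+o(1)$. This proves Part (3). Consequently $\nabla_i(-V_k)\le c_i+o(1)$ for all $i$, and \eqref{eq:span} gives $\limsup_k\spn(Q_k)\le C$. Together with \eqref{eq:lower}, this proves Part (2). \qed

\end{document}
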